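# Wrong Herds in Strategic Observational Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many forward-looking players receive one private signal each. They then act repeatedly and publicly on a common decision problem with finitely many actions and payoffs linear in the state. Signals are conditionally independent, have bounded, continuous, positive densities with monotone likelihood ratios, and can be arbitrarily strong. Suppose there are at least three players, or at least three actions that are sometimes strictly best. We prove that, for all discount factors below one, every Nash equilibrium leads with positive probability to permanent agreement on an action that the pooled signals would reject. With two players and two actions, such herds are avoided only by myopic play under a balance condition, provided one player has privately fluctuating stakes, a discount factor of at most one half, or a threshold strategy. In the normal model, balance means a centered prior and equal precisions.

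## 1. Introduction

People who face the same decision again and again, such as farmers choosing a seed or physicians choosing a treatment, can watch each other for as long as they like. Each choice passes on a little of what its author knows. A patient person can even afford an occasional bad choice in order to provoke an informative response. Does such a group end up taking the action it would take if all private information were pooled?

Gale and Kariv (2003) raise this question for myopic players. For forward-looking players, Migrow (2022) gives a positive answer in one case: two players, two actions and symmetric signals. There, myopic play is an equilibrium and aggregates all decision-relevant information. He also shows that asymmetry destroys the myopic equilibrium. This leaves open what other equilibria can achieve, in particular those that encode signals through non-threshold strategies.

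We show that the positive answer is an exception. In our model $n$ players choose simultaneously from a finite set of actions at every date, and all actions are public. Each player's payoff depends on her own action and is linear in an unknown state. Each receives one real-valued signal. The signals are conditionally independent, have regular densities with monotone likelihood ratios, and are unbounded, in the sense that any one of them can outweigh the others.

Our main result, Theorem 1, concerns games with at least three players, or with at least three actions that are sometimes strictly best. In such a game **every equilibrium produces a wrong herd with positive probability**: all players settle forever on an action that is suboptimal given their signals. The result holds for all discount factors below one. It covers mixed, asymmetric and non-monotonic strategies, and places no restriction on play off the equilibrium path. Thus two identical players with normal signals and a centered prior can learn the right action for sure. They cannot do so once a third identical player joins them, or once they gain a safe action that is occasionally worth taking.

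Theorem 2 treats two players and two actions. Suppose that one player's stake in the decision fluctuates privately from day to day, however slightly. Then an equilibrium avoids wrong herds only if it is myopic and the signals satisfy a condition that we call balance. The same holds with constant stakes if one player has a discount factor of at most $1/2$, or uses a threshold strategy. In the normal model, balance is exactly Migrow's symmetry.

The reasoning starts from the fact that a player who is almost certain does not pay to signal. Suppose that play has revealed lower bounds on the signals. Player $i$ then has a critical type, above which she knows that the highest action is right. Types just below it are almost certain, and so they behave like the certain types. If all types near the critical one are still possible, we call the history *exposed*.

The main step shows that no equilibrium recovers from exposure. The almost certain types speak up only after very discouraging news about the others. Such news makes all substantially lower types of $i$ abandon the highest action at once. If $i$ keeps that action nonetheless, the others become almost certain in turn and stop revealing information.

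To avoid exposure, a player must separate her types at the critical one by the time it arises, that is, before she sees the others' simultaneous actions. With two players and two actions, symmetry can arrange this. With more players or actions, the requirements contradict each other within the first two dates.

Our results are qualitative. We give no lower bound on the probability of a wrong herd, which may be small when players are patient or numerous.

**Related Literature.** Wrong herds were first studied in models where each player moves once (Banerjee, 1992; Bikhchandani, Hirshleifer and Welch, 1992). In those models unbounded signals eliminate them (Smith and Sørensen, 2000). With repeated actions, Rosenberg, Solan and Vieille (2009) show that forward-looking players asymptotically agree, up to indifference. Mossel, Sly and Tamuz (2015) and Mossel, Mueller-Frank, Sly and Tamuz (2020) give conditions under which large or infinite groups learn the state. We ask whether a given finite group uses the information it has, and we use unbounded signals to prove that it does not.

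Information can be aggregated when players announce posteriors or have sufficiently rich actions (Geanakoplos and Polemarchakis, 1982; Arieli and Mueller-Frank, 2017). Rosenberg, Solan and Vieille (2013) show that players with independent decision problems can exchange a great deal of information through costly actions. Theorem 1 shows that such exchange always stops short in our setting. When new signals arrive every period, learning is assured and the question becomes its speed (Harel, Mossel, Strack and Tamuz, 2021; Huang, Strack and Tamuz, 2024; Liu, 2026).

The closest paper is Migrow (2022). The positive part of our Theorem 2 is his argument, in a slightly more general setting. He also argues that, under symmetry, only the myopic equilibrium aggregates information among equilibria in threshold strategies. We use his observation that a threshold type who is about to learn the right action must act myopically. Gale and Kariv (2003) work out myopic examples with two and three players. We know of no earlier result that rules out aggregation in all equilibria with unbounded signals and arbitrarily patient players.

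## 2. Model

Players $i=1,\dots,n$, with $n\ge2$, choose actions simultaneously at dates $t=0,1,2,\dots$ from a finite set $Z\subset\mathbb R$. The lowest action is $\underline z$ and the highest is $\bar z>\underline z$. The state $x\in\mathbb R$ has a nondegenerate prior $F$ with $\mathbb E|x|<\infty$.

*Payoffs*: Action $z$ at date $t$ gives player $i$ the unobserved payoff
$$\lambda_i(t)\,[zx-C(z)],$$
which she discounts with factor $\delta_i\in(0,1)$. The function $C$ is arbitrary. Quadratic loss on a finite grid is one example.

The *stake* $\lambda_i(t)$ has mean one and takes finitely many positive values. Stakes are i.i.d. over time, and independent across players and of the state and signals. Player $i$ privately sees $\lambda_i(t)$ before acting at date $t$. Constant stakes are allowed throughout. Migrow's payoffs are the case $n=2$, $Z=\{-1,+1\}$, $C=0$ and $\lambda_i\equiv1$.

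For a posterior mean $y$, define the value and the *regret* by
$$V(y)=\max_{z\in Z}\,[zy-C(z)],\qquad R(z,y)=V(y)-zy+C(z)\ge0.$$
There are numbers $\underline\theta\le\bar\theta$ such that $\bar z$ is optimal exactly when $y\ge\bar\theta$, and $\underline z$ exactly when $y\le\underline\theta$. We have $\underline\theta<\bar\theta$ if and only if at least three actions are each strictly best for some $y$.

*Signals and information*: Player $i$ receives one private signal, or type, $s_i\in\mathbb R$. Given $x$, the signals are independent with densities $g_i(\cdot\mid x)$. Let $E(s)=\mathbb E[x\mid s]$, where $s=(s_1,\dots,s_n)$. From now on $y$ denotes the random variable $E(s)$. We maintain two assumptions.

**[A.1]** Each $g_i(u\mid x)$ is positive, bounded, and continuous in $u$. For $u'>u$, the ratio $g_i(u'\mid x)/g_i(u\mid x)$ is strictly increasing in $x$.

**[A.2]** For each $i$ and $s_{-i}$, we have $E(s_i,s_{-i})>\bar\theta$ for large $s_i$, and $E(s_i,s_{-i})<\underline\theta$ for small $s_i$.

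By [A.1], $E$ is continuous and strictly increasing in each argument. Assumption [A.1] strengthens Migrow's monotonicity assumption, and [A.2] is the counterpart of his condition on extreme signals. Both hold for a normal state observed with normal noise, whatever the variances. Define the *critical type* $\kappa_i(s_{-i})$ by
$$E(\kappa_i(s_{-i}),s_{-i})=\bar\theta .$$
It is decreasing in each argument.

*Strategies and equilibrium*: A history lists all past actions and is public. A player may condition on her type, her stakes so far and the history, and may randomize privately. Equilibrium means Bayesian Nash equilibrium, so our negative results also cover every refinement.

Equilibria exist. Balder (1988) proves existence when action spaces are compact metric, payoffs are continuous in actions and integrably bounded, and the type distribution is absolutely continuous with respect to the product of its marginals. This applies here with complete contingent plans as the actions.

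**Definition 1.** A strategy profile *aggregates information* if, almost surely, every player's action is optimal given $s$ from some date on. A *wrong herd* is the event that all players take one and the same action from some date on, and this action is not optimal given $s$.

*Central features*: Aggregation is always feasible. The players could transmit successive binary digits of their signals until the optimal action is determined, which happens almost surely. The obstacle is therefore one of incentives. Some assumption on signals is also needed. With two equally likely states, two actions, three players and i.i.d. symmetric binary signals, it is an equilibrium to follow one's signal at date 0 and the majority thereafter.

Our assumptions are preserved when the signs of states, signals and actions are reversed. Each statement about $\bar z$ therefore has a *mirror image* about $\underline z$.

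## 3. Beliefs and the Cost of Signaling

Fix an equilibrium.

*3.1. Belief sets.* For a history $h$, let $\alpha_i^h(u)$ be the probability that type $u$ of player $i$ takes her actions in $h$ when the others take theirs. We call $\alpha_i^h$ her *weight*. Then
$$\Pr(h\mid x,s)=\prod_i\alpha_i^h(s_i).$$
We consider only histories of positive probability.

The *belief set* $S_i^h$ is the closed support of the measure $\alpha_i^h(u)\,du$, and $l_i^h=\inf S_i^h$. It need not be an interval. Given $h$, the support of $s$ is $\prod_iS_i^h$.

Let $S_i^{h,z}$ be the belief set after $i$ plays $z$ at $h$. It does not depend on the others' simultaneous actions, and
$$S_i^h=\bigcup_{z\in Z}S_i^{h,z}. \tag{1}$$
Any profile of actions with nonempty sets $S_i^{h,z_i}$ has positive probability at $h$. Statements that certain types play an action are meant almost surely.

*3.2. Beliefs.* At $h$, type $u$ of player $i$ has a belief about $(x,s_{-i})$ proportional to
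$$g_i(u\mid x)\prod_{j\ne i}\alpha_j^h(s_j)\,g_j(s_j\mid x)\;ds_{-i}\,dF(x).$$
This defines an expectation $\mathbb E^h[\,\cdot\mid u]$ for every real $u$. Conditioning on several signals is defined in the same way. Put
$$P_i^h(u)=\mathbb E^h[(y-\bar\theta)^+\mid u],\qquad N_i^h(u)=\mathbb E^h[(\bar\theta-y)^+\mid u].$$
These measure the case for and the case against the highest action. We omit indices when they are clear.

**Observation 1.** *(i) For any set $J$ of players, the distribution of $s_{-J}$ given $h$ and $s_J$ is stochastically increasing in $s_J$.*

*(ii) Let $\Phi$ be a family of functions of $(x,s_{-i})$, bounded in absolute value by a common multiple of $1+|x|$. Then $\sup_{\phi\in\Phi}\mathbb E^h[\phi\mid u]$ is continuous in $u$.*

*(iii) $P_i^h$ is continuous and nondecreasing, and $N_i^h$ is continuous and nonincreasing.*

*Proof.* Part (i) is a standard consequence of affiliation (Milgrom and Weber, 1982). Raising $s_J$ raises the distribution of $x$ in the likelihood-ratio order. Given $x$ and $h$, the other signals are independent with densities proportional to $\alpha_j^hg_j(\cdot\mid x)$, and each increases with $x$ in the same order.

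Part (ii) holds because $\int(1+|x|)\,|g_i(u'\mid x)-g_i(u\mid x)|\,dF(x)\to0$ as $u'\to u$, by dominated convergence.

In (iii), monotonicity follows from (i) and the monotonicity of $E$. Continuity follows from (ii), because $P(u)=\sup_A\mathbb E^h[(x-\bar\theta)\mathbf 1_A(s_{-i})\mid u]$, and similarly for $N$. ∎

*3.3. The cost of signaling.* The next observation compares equilibrium play with playing one action forever. Huang, Strack and Tamuz (2024) use a bound of this kind in their imitation principle.

**Observation 2.** *There is a constant $\Gamma$ such that, at every history $h$:*

*(i) if $u\in S_i^{h,z}$ and $z\ne\bar z$, then $P_i^h(u)\le\Gamma N_i^h(u)$;*

*(ii) if $u\in S_i^{h,\bar z}$, then $N_i^h(u)\le\Gamma\,\mathbb E^h[\,|y-y_0|\mid u]$ for every number $y_0$.*

*Proof.* Given $s$, play is independent of $x$. So each player minimizes her expected discounted regret, weighted by her stakes. Let $\lambda_{\min}$ and $\lambda_{\max}$ bound all stakes.

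If type $u$ plays $z$ at $h$, her regret from then on is at least $\lambda_{\min}\mathbb E^h[R(z,y)\mid u]$. If she plays $z'$ forever, it is at most $\lambda_{\max}\mathbb E^h[R(z',y)\mid u]/(1-\delta_i)$. Hence almost every type who plays $z$ satisfies
$$\mathbb E^h[R(z,y)\mid u]\le\Lambda\,\mathbb E^h[R(z',y)\mid u]\quad\text{for all }z',\qquad \Lambda=\frac{\lambda_{\max}}{\lambda_{\min}(1-\max_j\delta_j)}.$$

Let $d$ be the smallest gap between two actions, and let $L=\bar z-\underline z$. For $z\ne\bar z$, and for $z_0$ optimal at $y_0$,
$$R(z,y)\ge d(y-\bar\theta)^+,\qquad d(\bar\theta-y)^+\le R(\bar z,y)\le L(\bar\theta-y)^+,\qquad R(z_0,y)\le L|y-y_0|.$$
Both claims follow with $\Gamma=\Lambda L/d$ for almost every type concerned. All the expectations are continuous in $u$, as in Observation 1(iii), so the claims extend to the belief sets. ∎

**Observation 3.** *At any history $h$, the inequality $P_i^h(u)>\Gamma N_i^h(u)$ holds:*

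*(i) for all sufficiently large $u$;*

*(ii) for all $u$ above some number strictly smaller than $\kappa_i(l_{-i}^h)$, provided $l_j^h$ is finite for every $j\neq i$.*

*All these types therefore play $\bar z$ at $h$.*

*Proof.* (i) For $u\ge0$, Observation 1(i) gives
$$P(u)\ge\mathbb E^h[(E(u,s_{-i})-\bar\theta)^+\mid 0],\qquad N(u)\le\mathbb E^h[(\bar\theta-E(u,s_{-i}))^+\mid 0].$$
By [A.2], the first bound increases in $u$ and is eventually positive, while the second tends to zero.

(ii) At $u=\kappa_i(l_{-i}^h)$ we have $N(u)=0<P(u)$. Now apply Observation 1(iii).

The last claim follows from Observation 2(i). ∎

*3.4. Limit beliefs.* Let $\mathcal F$ be the σ-field generated by the entire play, and let $\xi_i=\mathbb E[x\mid s_i,\mathcal F]$. The following fact is due to Rosenberg, Solan and Vieille (2009). The Appendix gives the short proof for our setting.

**Observation 4.** *Almost surely, any action that player $i$ takes infinitely often is optimal for the posterior mean $\xi_i$.*

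## 4. Exposed Histories

**Definition 2.** A history $h$ is *exposed from above* if every belief set is bounded below and, for some player $i$,
$$\kappa_i(l_{-i}^h)\in\operatorname{Int}S_i^h.$$
It is *exposed from below* if every belief set $S_j^h$ has a finite supremum $r_j$ and, for some $i$, the solution $u$ of $E(u,r_{-i})=\underline\theta$ lies in $\operatorname{Int}S_i^h$.

**Proposition 1.** *If an equilibrium reaches an exposed history with positive probability, then a wrong herd has positive probability.*

*Proof.* By the mirror symmetry, we may assume that $h$ is exposed from above for player $i$. Write $l=l^h$ and $\kappa=\kappa_i(l_{-i})$. For $\eta>0$ put
$$\omega(\eta)=\bar\theta-E(\kappa-\eta,l_{-i}).$$
This number is positive and tends to zero with $\eta$.

Call $h'$ a *continuation* if it equals or extends $h$, and $i$ has played $\bar z$ at every date since $h$. Belief sets only shrink, so $l^{h'}\ge l$. By Observation 3(ii), the types above $\kappa$ play $\bar z$ at every continuation. Hence $\alpha_i^{h'}=\alpha_i^h$ almost everywhere above $\kappa$, while $\alpha_i^{h'}\le\alpha_i^h$ everywhere.

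Fix $\kappa^*>\kappa$ in $\operatorname{Int}S_i^h$, and define the positive numbers
$$\gamma=E(\kappa^*,l_{-i})-\bar\theta,\qquad q={\Pr}^h(s_i>\kappa^*\mid s_{-i}=l_{-i}).$$
For every continuation $h'$ and every $s_{-i}\ge l_{-i}$, the comparison of weights and Observation 1(i) give
$${\Pr}^{h'}(s_i>\kappa^*\mid s_{-i})\ \ge\ {\Pr}^{h}(s_i>\kappa^*\mid s_{-i})\ \ge\ q. \tag{2}$$

**Step 1.** *There is $\eta>0$ such that, at any continuation $h'$ with $l_i^{h'}\ge\kappa-\eta$, every player $j\ne i$ plays $\bar z$.*

At such a history $y\ge\bar\theta-\omega(\eta)$, so every type in $S_j^{h'}$ has $N_j\le\omega(\eta)$. By (2), every such type has $P_j\ge\gamma q$. Choose $\eta$ with $\Gamma\omega(\eta)<\gamma q$ and apply Observation 2(i).

**Step 2.** *There is $u_0\in(\kappa-\eta,\kappa)$, with $[u_0,\kappa]\subset\operatorname{Int}S_i^h$, that has the following property. If a continuation $h'$ satisfies*
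$$P_i^{h'}(u_0)\le\Gamma N_i^{h'}(u_0), \tag{3}$$
*then no type of $i$ below $\kappa-\eta$ plays $\bar z$ at $h'$.*

The idea is that (3) forces the others' signals to be concentrated near $l_{-i}$, so that the low types of $i$ nearly know $y$. We may assume $l_i\le\kappa-\eta$, since otherwise there are no such types.

Let $\beta=\omega(\eta)/(3+3\Gamma)$. By uniform continuity there is $\rho>0$ such that
$$E(u,s_{-i})-E(u,l_{-i})\le\beta\quad\text{for all }u\in[l_i,\kappa-\eta]\text{ and }s_{-i}\in Q=\prod_{j\ne i}[l_j,l_j+\rho].$$
Any $s_{-i}\ge l_{-i}$ outside $Q$ dominates one of the $n-1$ points obtained by adding $\rho$ to one coordinate of $l_{-i}$. At each of these points $E(\kappa,\cdot)>\bar\theta$. So there is $\gamma'>0$ such that, for all $u_0$ close enough to $\kappa$, we have $E(u_0,s_{-i})\ge\bar\theta+\gamma'$ for every such $s_{-i}$.

Put $K=1+(\bar\theta-E(l))/\gamma'$. For $u\in[l_i,\kappa-\eta]$ and $s_{-i}\ge l_{-i}$, we then have
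$$E(u,s_{-i})-E(u,l_{-i})\le\beta+K\,(E(u_0,s_{-i})-\bar\theta)^+. \tag{4}$$
Inside $Q$ this is the choice of $\rho$. Outside $Q$, the left side is at most $[E(u_0,s_{-i})-\bar\theta]+[\bar\theta-E(l)]$, which gives (4).

Now fix $u_0$ so close to $\kappa$ that also $K\Gamma\omega(\kappa-u_0)\le\beta$ and $[u_0,\kappa]\subset\operatorname{Int}S_i^h$. Suppose (3) holds. Then $P(u_0)\le\Gamma\omega(\kappa-u_0)$.

Take $u\in[l_i,\kappa-\eta]$ and let $y_0=E(u,l_{-i})$. Type $u$ knows that $y\ge y_0$. The right side of (4) is nondecreasing in $s_{-i}$, and $u<u_0$. So Observation 1(i) gives
$$\mathbb E^{h'}[\,|y-y_0|\mid u]\le\beta+KP(u_0)\le2\beta.$$
Since $y_0\le\bar\theta-\omega(\eta)$, it follows that $N(u)\ge\omega(\eta)-2\beta>2\beta\Gamma$. By Observation 2(ii), type $u$ does not play $\bar z$.

**Step 3.** *A wrong herd on $\bar z$ has positive probability.*

Call a continuation $h'$ *close* if $\kappa_i(l_{-i}^{h'})>u_0$. Every continuation that precedes a close one is close. If (3) fails at a continuation, then all types above $u_0$ play $\bar z$ there, by Observations 1(iii) and 2(i). There are two cases.

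*Case 1. Some close continuation satisfies (3).* Let $h'$ be a shortest one, and let $\kappa'=\kappa_i(l_{-i}^{h'})\in(u_0,\kappa]$. Between $h$ and $h'$ all types above $u_0$ have played $\bar z$. Hence $\kappa'\in\operatorname{Int}S_i^{h'}$.

Extend $h'$ by one date to $h''$ as follows. Player $i$ plays $\bar z$. Each $j\ne i$ plays an action whose belief set contains $l_j^{h'}$; one exists by (1). The critical type of $i$ at $h''$ is still $\kappa'$. By Observation 3(ii) at $h'$, it lies in $\operatorname{Int}S_i^{h''}$. By Step 2, $l_i^{h''}\ge\kappa-\eta$.

By Step 1, the others play $\bar z$ from $h''$ on, for as long as $i$ does. Their weights therefore stay fixed, and so do the functions $P_i$ and $N_i$. By Observation 3(ii) at $h''$, there is $u_1<\kappa'$ such that all types of $i$ above $u_1$ play $\bar z$ forever.

A wrong herd thus occurs whenever $h''$ is reached, $s_i>u_1$ and $E(s)<\bar\theta$. The last two conditions define an open set. It contains $(u,l_{-i}^{h''})$ for $u$ slightly below $\kappa'$, and this point lies in the support of $s$ given $h''$. So the event has positive probability.

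*Case 2. No close continuation satisfies (3).* Let $A$ be the event that $h$ is reached, $s_i>u_0$ and $E(s)<\bar\theta$. It has positive probability, by the support argument just given.

Almost surely, the signals lie in the belief sets of all realized histories. So on $A$, any realized continuation $h'$ satisfies $E(s_i,l_{-i}^{h'})\le E(s)<\bar\theta$. This gives $\kappa_i(l_{-i}^{h'})>s_i>u_0$. Hence $h'$ is close, (3) fails, and $i$ plays $\bar z$ again. By induction, on $A$ player $i$ plays $\bar z$ forever after $h$.

It remains to show that the others join her. Fix $j\ne i$. Let $D\in\mathcal F$ be the event that $h$ is reached, $i$ plays $\bar z$ forever after, and $j$ plays another action infinitely often. By Observation 4, $\xi_i\ge\bar\theta\ge\xi_j$ on $D$.

By (2) and martingale convergence, $\Pr(s_i>\kappa^*\mid\mathcal F)\ge q$ on $D$. On $D\cap\{s_i>\kappa^*\}$ player $i$ knows that $y\ge\bar\theta+\gamma$, so $\xi_i\ge\bar\theta+\gamma$. Therefore
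$$\gamma q\Pr(D)\le\mathbb E[(\xi_i-\bar\theta)\mathbf 1_D]=\mathbb E[(x-\bar\theta)\mathbf 1_D]=\mathbb E[(\xi_j-\bar\theta)\mathbf 1_D]\le0.$$
So $D$ is null for every $j$, and a wrong herd occurs almost surely on $A$. ∎

## 5. Three Players or Three Actions

**Theorem 1.** *Assume [A.1] and [A.2]. Suppose that $n\ge3$, or that at least three actions are each strictly best for some posterior mean. Then, for all discount factors in $(0,1)$, every equilibrium leads to a wrong herd with positive probability. In particular, no equilibrium aggregates information.*

*Proof.* By Proposition 1, it suffices to find an exposed history. Suppose there is none.

**Step 1.** *We have $\underline\theta=\bar\theta$.*

Consider date 0. Let $T_i$ be the highest type in the belief sets of the actions other than $\bar z$. Let $B_i$ be the lowest type in the belief sets of the actions other than $\underline z$. By Observation 3(i) and its mirror image, both exist and are finite. All types above $T_i$ play $\bar z$, and all types below $B_i$ play $\underline z$. Hence $B_i\le T_i$.

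Let player $i$ play $\bar z$, and let each $j\ne i$ play an action whose belief set has minimum $B_j$. All the resulting belief sets are bounded below, and that of $i$ contains $(T_i,\infty)$. This history is not exposed, so $\kappa_i(B_{-i})\le T_i$. Together with the mirror argument, this gives
$$E(T_i,B_{-i})\ge\bar\theta\quad\text{and}\quad E(B_j,T_{-j})\le\underline\theta\qquad\text{for all }i,j.$$
Take $i\ne j$. The profiles $(T_i,B_{-i})$ and $(B_j,T_{-j})$ agree in coordinates $i$ and $j$. In any other coordinate $k$ they equal $B_k$ and $T_k$ respectively. Thus
$$\bar\theta\le E(T_i,B_{-i})\le E(B_j,T_{-j})\le\underline\theta\le\bar\theta. \tag{5}$$

This proves the step, and it settles the case of three actions. From now on let $n\ge3$, and write $\theta$ for the common value of $\underline\theta$ and $\bar\theta$.

**Step 2.** *There is a profile $c$ with $E(c)=\theta$ such that, at date 0, each player $k$ plays $\bar z$ above $c_k$ and $\underline z$ below it.*

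Given $k$, apply (5) to two other players $i$ and $j$. All its inequalities are equalities, and $E$ is strictly increasing. So $B_k=T_k$, and we call this number $c_k$.

**Step 3.** *Some actions at date 1 lead to an exposed history.*

Let $h$ be the history in which players $1,\dots,n-1$ played $\bar z$ at date 0 and player $n$ played $\underline z$. Then
$$S_i^h=[c_i,\infty)\ \text{ for }i<n,\qquad S_n^h=(-\infty,c_n].$$
The critical type of player $n$ is $c_n$. By Observation 3(ii), her types just below $c_n$ play $\bar z$ at $h$. Let $b$ be her lowest type in the belief sets of the actions other than $\underline z$ at $h$. Then $-\infty<b<c_n$.

For each $i<n$, define $k_i$ by
$$E(c_1,\dots,c_{i-1},k_i,c_{i+1},\dots,c_{n-1},b)=\theta.$$
Since $b<c_n$, we have $k_i>c_i$.

Extend $h$ as follows. Player $i$ plays $\bar z$. Player $n$ plays an action whose belief set has minimum $b$. Every other player $j$ plays an action whose belief set contains $c_j$. All belief sets are now bounded below, and the critical type of $i$ is $k_i$. This history is not exposed, so $k_i\notin\operatorname{Int}S_i^{h,\bar z}$.

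But $k_i\in\operatorname{Int}S_i^h$, and the sets in (1) are closed. Hence $k_i\in S_i^{h,z_i}$ for some $z_i\ne\bar z$. By Observation 3(i), this set has a finite supremum $r_i\ge k_i$.

Finally, extend $h$ by letting each $i<n$ play $z_i$ and player $n$ play $\underline z$. All belief sets are now bounded above, and that of player $n$ contains $(-\infty,b)$. Because $n\ge3$ and $k_2>c_2$,
$$E(r_1,\dots,r_{n-1},b)\ge E(k_1,k_2,\dots,k_{n-1},b)>E(k_1,c_2,\dots,c_{n-1},b)=\theta.$$
So the solution $u$ of $E(r_1,\dots,r_{n-1},u)=\theta$ lies strictly below $b$. This history is exposed from below, a contradiction. ∎

*An example.* Take three players with equally precise normal signals, a centered prior, actions $\pm1$ and $C=0$. The right action is the sign of $s_1+s_2+s_3$. Suppose that each player plays the sign of her signal at date 0. Suppose also that after $(+,+,-)$ they use thresholds $m$, $m$ and $-m'$, with $m,m'>0$.

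If $m<m'$, consider the next actions $(+,-,+)$. They reveal that $s_1>m$, $s_2\in(0,m)$ and $s_3\in(-m',0)$. Player 1 is certain of $+1$ when $s_1\ge m'$, and she has pooled these types with the almost certain ones just below. The history is exposed from above.

If $m\ge m'$, consider $(-,-,-)$. Now $s_1,s_2<m$ and $s_3<-m'$. Player 3 is certain of $-1$ when $s_3\le-2m$, and this point is interior to her belief set. The history is exposed from below.

Patience can move the thresholds, but it cannot make both $m\ge m'$ and $m'\ge2m$ hold.

## 6. Two Players and Two Actions

Now let there be two players, $a$ and $b$, with $Z=\{-1,+1\}$ and $C=0$. Define $\zeta$ by $E(u,\zeta(u))=0$. By [A.1] and [A.2], $\zeta$ is a decreasing bijection of $\mathbb R$.

Call a product of open intervals $I_a\times I_b$ *aligned* if $I_b=\zeta(I_a)$. On such a rectangle, $\mathbb E[x\mid s_i=u,\ s_j\in I_j]$ is continuous and strictly increasing in $u$. By the proof of Observation 3 and its mirror image, it changes sign within $I_i$. Its zero $m_i$ is the *myopic threshold* of player $i$.

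If $m_b=\zeta(m_a)$, the thresholds cut the rectangle into four parts. In two parts the players agree on the right action. In the other two they disagree, and these two parts are again aligned. We call them the *children* of the rectangle.

**Definition 3.** The signal structure is *balanced* if $m_b=\zeta(m_a)$ holds on $\mathbb R^2$, on its children, on their children, and so on.

Symmetric structures in Migrow's sense are balanced, because the map $(x,s_a,s_b)\mapsto(-x,-s_b,-s_a)$ preserves their joint distribution. A *threshold strategy* plays $+1$ above, and $-1$ below, a threshold that depends on the public history.

**Theorem 2.** *Assume [A.1] and [A.2], with two players, $Z=\{-1,+1\}$ and $C=0$.*

*(i) If the signal structure is balanced, then for all discount factors and stakes there is an equilibrium with myopic play on its path, and it aggregates information.*

*(ii) Consider an equilibrium in which at least one player has a nonconstant stake, or has a discount factor of at most $1/2$, or uses a threshold strategy. If wrong herds have probability zero, then the signal structure is balanced and play is almost surely myopic.*

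*Proof.* (i) We follow Migrow (2022). Each player uses her myopic threshold until the first agreement, and then repeats the agreed action whatever happens.

Suppose $a$ has conformed so far. After an agreement she knows that the agreed action is right. Before an agreement, suppose that $s_a>m_a$, the other case being similar. Playing $-1$ lowers her current payoff. If $b$ plays $+1$, she knows that $y>0$. If $b$ plays $-1$, she learns nothing further. So her best continuation is a constant action that depends on $b$'s current action, and this is equally available after playing $+1$.

Hence any strategy that conforms before date $t$ can be made to conform at $t$ without loss. Letting $t\to\infty$ shows that conforming is optimal.

Suppose disagreement lasts forever at a profile with $s_b\ne\zeta(s_a)$. The nested rectangles then shrink to a set whose interior is an aligned rectangle. Choose two types of $a$ in this limit rectangle, one on each side of its myopic threshold. By dominated convergence, $a$'s threshold at late dates also separates them. So they cannot both remain, a contradiction. Agreement therefore occurs almost surely, and it is on the right action.

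(ii) Let $a$ be the player who satisfies the hypothesis. By Proposition 1, no history is exposed. Consider a history $h$ at which the weights are the indicators of an aligned rectangle $I_a\times I_b$, as they are at date 0. We show that play at $h$ is myopic and that $m_b=\zeta(m_a)$.

Let $T_i=\sup S_i^{h,-1}$ and $B_i=\inf S_i^{h,+1}$. By Observation 3 and its mirror image, types near the upper end of $I_i$ play $+1$ and types near its lower end play $-1$. So $B_i\le T_i$, and both lie in $I_i$.

**Step 1.** *$B_b=\zeta(T_a)$ and $T_b=\zeta(B_a)$.*

After $(+1,+1)$, the belief set of $a$ contains all types of $I_a$ above $T_a$, and her critical type $\zeta^{-1}(B_b)$ lies in $I_a$. This history is not exposed, so $E(T_a,B_b)\ge0$. The mirror argument for player $b$ after $(-1,-1)$ gives $E(T_a,B_b)\le0$. Exchanging the players gives the second equality.

**Step 2.** *Types $T_i$ and $B_i$ are indifferent at $h$, for every value of the current stake.*

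Let $M_i(u)=\mathbb E^h[x\mid u]$. Let $W_i^z(u)$ be the supremum of type $u$'s discounted payoff from the next date on, after she plays $z$. It does not depend on her current stake $\lambda$. Her gain from playing $+1$ rather than $-1$ is
$$\Delta_i(u,\lambda)=2\lambda M_i(u)+W_i^{+1}(u)-W_i^{-1}(u), \tag{6}$$
which is continuous in $u$ by Observation 1(ii).

Types just above $T_i$ play $+1$, so $\Delta_i(T_i,\lambda)\ge0$ for every $\lambda$. Suppose the inequality is strict for some $\lambda$. Then all types near $T_i$ play $+1$ with positive probability, so $T_i\in\operatorname{Int}S_i^{h,+1}$. By Step 1, $T_i$ is the critical type after $(+1,+1)$, and that history would be exposed. The argument for $B_i$ is the mirror image.

**Step 3.** *$B_a=T_a$.*

This is immediate if $a$ uses a threshold strategy. If her stake takes at least two values, Step 2 and (6) give $M_a(B_a)=M_a(T_a)=0$, and $M_a$ is strictly increasing.

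In the remaining case her stake is constant and $\delta_a\le1/2$. Suppose $B_a<T_a$. If type $T_a$ plays $-1$, her total regret is at least $2P_a(T_a)$. She could instead play $+1$ and then copy $b$'s current action forever. By Step 1, $y\ge0$ whenever $b$ plays $+1$. So this plan has regret
$$2N_a(T_a)+\frac{2\delta_a}{1-\delta_a}\,\mathbb E^h[y^+\mathbf 1\{b\text{ plays }-1\}\mid T_a].$$
Type $T_a$ is indifferent and $\delta_a/(1-\delta_a)\le1$. Therefore
$$N_a(T_a)\ \ge\ \mathbb E^h[y^+\mathbf 1\{b\text{ plays }+1\}\mid T_a]\ >\ \mathbb E^h[E(B_a,s_b)^+\mid T_a]\ \ge\ P_a(B_a).$$
The strict inequality holds because $b$ plays $+1$ whenever $s_b>T_b=\zeta(B_a)$, an event of positive probability. The last inequality is Observation 1(i). The mirror argument for type $B_a$ gives $P_a(B_a)>N_a(T_a)$, a contradiction.

**Step 4.** *Play at $h$ is myopic and $m_b=\zeta(m_a)$.*

By Steps 1 and 3, the players use thresholds $T_a$ and $T_b=\zeta(T_a)$. Each threshold type learns the sign of $y$ from the other's current action, whatever she herself plays. So $W_i^{+1}(T_i)=W_i^{-1}(T_i)$. Step 2 now gives $M_i(T_i)=0$, that is, $T_i=m_i$.

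After an agreement both players know the right action, and they keep it by Observation 3(ii) and its mirror image. After a disagreement the weights are the indicators of a child of $I_a\times I_b$. Induction completes the proof. ∎

Balance has a simple form in the two standard specifications. The proof is in the Appendix.

**Proposition 2.** *(i) Let $x\sim N(x_0,\sigma^2)$ and $s_i\mid x\sim N(x,\sigma_i^2)$. The structure is balanced if and only if $x_0=0$ and $\sigma_a=\sigma_b$.*

*(ii) Let $x\in\{-1,+1\}$, and let each log-likelihood ratio $\ell_i=\log[g_i(s_i\mid+1)/g_i(s_i\mid-1)]$ range over all of $\mathbb R$. The structure is balanced if and only if the states are equally likely and the law of $\ell_a$ in state $-1$ equals the law of $-\ell_b$ in state $+1$.*

Consider, then, the normal model with actions $\pm1$, $C=0$, any number $n\ge2$ of players and any discount factors in $(0,1)$. Let some player's stake fluctuate, however little. By Theorems 1 and 2 and Proposition 2, an equilibrium that aggregates information exists if and only if there are exactly two players, their precisions are equal, and the prior is centered at zero.

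## 7. Conclusions

An infinite sequence of public actions can carry all the information a group needs. Under our assumptions it never does so with probability one in equilibrium, once there are three players or three relevant actions. Unbounded signals create types who are certain of the right action, and with them types who are almost certain and will not pay to be told apart. Two balanced players with two actions escape because each separates these types at exactly the right moment.

Several questions remain open. First, Theorem 2 does not cover unbalanced two-player games in which stakes are constant, both discount factors exceed $1/2$, and both players use non-threshold strategies. Nor does it cover two players with additional actions that are never strictly best. Second, our proof uses the fact that all actions are public, and we do not know whether Theorem 1 extends to incomplete networks. Third, it would be useful to know how the probability of a wrong herd depends on patience and on the size of the group.

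## Appendix

**Proof of Observation 4.** Let $\mathcal I_t$ be player $i$'s information just after she chooses her date-$t$ action, before she sees those of the others. Put $\xi(t)=\mathbb E[x\mid\mathcal I_t]$. Given her type and the history, her own stakes and randomizations carry no information about $x$. So $\xi(t)\to\xi_i$ almost surely and in $L^1$.

Future stakes have mean one and are independent of the past. By Jensen's inequality, her expected payoff at any later date is therefore at most $\mathbb E[V(\xi_i)\mid\mathcal I_t]$. She could instead play forever an action that is optimal for $\xi(t)$. Equilibrium thus requires
$$\lambda_i(t)\,R(z_i(t),\xi(t))\le\frac{\delta_i}{1-\delta_i}\Big(\mathbb E[V(\xi_i)\mid\mathcal I_t]-V(\xi(t))\Big),$$
where $z_i(t)$ is her action. The right side tends to zero almost surely, by martingale convergence. Hence $R(z,\xi_i)=0$ for every $z$ that she plays infinitely often. ∎

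**Proof of Proposition 2.** (i) Let $\tau_0=\sigma^{-2}$, $\tau_i=\sigma_i^{-2}$ and $\tau=\tau_0+\tau_a+\tau_b$. On $\mathbb R^2$ the myopic thresholds satisfy $\tau_0x_0+\tau_im_i=0$. Hence $E(m_a,m_b)=-\tau_0x_0/\tau$, and balance requires $x_0=0$.

Assume $x_0=0$, and put $u=\tau_as_a$ and $v=-\tau_bs_b$. The product of $E(s)$ and the joint density of the signals is proportional to
$$\psi(u-v)\,e^{-u^2/(2\tau_a)}\,e^{-v^2/(2\tau_b)},\qquad \psi(w)=w\,e^{w^2/(2\tau)}.$$
The function $\psi$ is odd and strictly increasing. In these coordinates the aligned rectangles are the squares $I\times I$, and balance asks that the two thresholds coincide. If $\tau_a=\tau_b$, they coincide on every square.

Conversely, consider the child $(0,\infty)^2$. For $0<\tau'<\tau$, let $m(\tau')$ solve $\mathbb E\,\psi(m-\sqrt{\tau'}\,|G|)=0$, where $G$ is standard normal. The threshold of $a$ is $m(\tau_b)$ and that of $b$ is $m(\tau_a)$. Since $m(\cdot)$ is strictly increasing, they coincide only if $\tau_a=\tau_b$.

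(ii) Let $p=\Pr(x=+1)$, $u=pe^{\ell_a}$ and $v=(1-p)e^{-\ell_b}$. The product of $E(s)$ and the joint density equals
$$(u-v)\,g_a(s_a\mid-1)\,g_b(s_b\mid+1).$$
Let $\nu_a$ be the law of $u$ in state $-1$, and let $\nu_b$ be the law of $v$ in state $+1$. The aligned rectangles are again squares $I\times I$. The threshold of $a$ is the conditional mean of $\nu_b$ on $I$, and that of $b$ is the conditional mean of $\nu_a$ on $I$. So $\nu_a=\nu_b$ implies balance.

Conversely, assume balance. Take an interval $I$ of the recursion, with children $I^-$ and $I^+$. Let $m$, $m^-$ and $m^+$ be the conditional means on these three intervals, which are common to both measures. Both measures then give $I^+$ the conditional probability $(m-m^-)/(m^+-m^-)$ within $I$. By induction they agree on every interval of the recursion.

The endpoints of these intervals are dense in $(0,\infty)$, since otherwise disagreement would last forever with positive probability, contrary to Theorem 2(i). Hence $\nu_a=\nu_b$. The two means are $p$ and $1-p$, so this equality is equivalent to the stated conditions. ∎
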